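\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm,bm,a4}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\oE}{\overline{\mathcal{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\frac{\dd}{\dd t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ot}[2]{\tilde{\bm t}^{#2}_{#1}}
\newcommand{\adm}{\mathrm{Adm}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\grad}{grad}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
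\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Hamilton--Jacobi equations for Wasserstein controlled gradient flows: measurable rewards and sharp regularity of the value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hamilton--Jacobi equation of a linearly controlled Wasserstein gradient flow with quadratic control cost. The energy is lower semicontinuous, semiconvex along generalized geodesics and finite only on absolutely continuous measures. For energies of McCann's type, Conforti, Kraaij, Tamanini and Tonon solved this equation when the reward is bounded and $W_p$-continuous for some $p<2$. We prove that the value function is a viscosity solution, in their sense, for every bounded Borel reward. We also prove that it is log-Lipschitz for $W_2$, with a modulus that depends only on the oscillation of the reward, the discount and the convexity constant. For the controlled heat flow, both the order $r\log(1/r)$ and its leading constant are optimal. The solution is unique if the reward is continuous along sequences that converge in $W_2$ and in energy, which includes the endpoint $p=2$. For general Borel rewards uniqueness can fail. The regularity estimate rests on a pursuit principle, by which one controlled gradient flow catches another exactly.
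\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cE$ be a geodesically semiconvex energy on the Wasserstein space $\cP_2(\R^d)$, let $h$ be a bounded reward and let $\lambda>0$. This article is concerned with the equation
\begin{equation}\label{eq:HJ}
f-\lambda Hf=h,\qquad Hf(\mu)=-\ip{\grad\cE}{\grad f}_{L^2(\mu)}+\frac12\|\grad f\|^2_{L^2(\mu)},
\end{equation}
where $\grad$ is the formal Wasserstein gradient. The model energies are those of McCann \cite{McC},
\begin{equation}\label{eq:McCann}
\cE(\mu)=\int U(\mu)\,\dd x+\int V\,\dd\mu+\frac12\int W*\mu\,\dd\mu .
\end{equation}
For these, with $P(s)=sU'(s)-U(s)$, \eqref{eq:HJ} is the dynamic programming equation of the problem
\begin{equation}\label{eq:control}
\begin{split}
\Phi(\mu)=\sup\ &\int_0^\infty e^{-t/\lambda}\Big(\lambda^{-1}h(\mu_t)-\frac12\|u_t\|^2_{L^2(\mu_t)}\Big)\dd t\\
\text{s.t. }\ &\partial_t\mu_t=\Delta P(\mu_t)+\nabla\cdot\big((\nabla V+\nabla W*\mu_t-u_t)\mu_t\big),\qquad\mu_0=\mu .
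\end{split}
\end{equation}
Conforti, Kraaij, Tamanini and Tonon \cite[Theorem 2.7]{CKTT} proved that if $h$ is $W_p$-continuous for some $p<2$, then the $W_p$-semicontinuous relaxations of $\Phi$ are a viscosity subsolution and a viscosity supersolution of \eqref{eq:HJ}. For weakly continuous $h$, the comparison principle of \cite{CKT1,CKT2} then identifies $\Phi$ as the unique solution. We show that existence needs neither continuity of $h$ nor relaxation of $\Phi$, and we determine how regular $\Phi$ is when $h$ is merely bounded.

\paragraph{McKean--Vlasov control and rough rewards}
When $U(s)=s\log s$, the curves in \eqref{eq:control} are the laws of controlled McKean--Vlasov diffusions. Several natural objectives for such systems are discontinuous for every Wasserstein distance. Examples are the mass $\mu(A)$ of a Borel set, the total variation distance from a target, and the indicator function of a set of measures. Coercivity of $H$ gives no uniform gradient bound for $\Phi$, because the drift $\grad\cE$ is unbounded on every ball.

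\paragraph{Literature review}
We use the notion of solution of Conforti, Kraaij and Tonon \cite{CKT1,CKT2}. It replaces $H$ by an upper and a lower bound derived from the evolution variational inequality (EVI), and builds on work of Feng and coauthors, see \cite{FK}. Penalization by the energy is used in \cite{FK} and, for mean field control, by Daudin and Seeger \cite{DS}. Bertucci and Lions \cite{BL} recently proved a comparison principle on $\cP_p(\R^d)$ for convex Hamiltonians and continuous source terms. They allow unbounded solutions, but no singular first order term such as $\grad\cE$.

In finite dimension, H\"older estimates that do not depend on the continuity of the coefficients are known for coercive time-dependent equations \cite{CC,CS}. The closest precedent for our estimate is the work of Khanin, Khmelev and Sobolevski\u{\i} \cite{KKS1,KKS2}. For a time-dependent potential on $\R^d$ that is bounded together with its gradient, and quadratic kinetic energy, they show that minimizers over a time $T$ have speed at most of order $\log T$, and that this order is attained. We borrow two ideas from them: the comparison with competitors of constant speed, and the logarithmic speed profile of the extremal example.

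\paragraph{Our contribution}
We work under Assumption \ref{ass:energy}, which covers the energies of \cite{CKTT}, and with bounded Borel rewards.
\begin{itemize}
\item The value function is a viscosity solution. Its modulus of continuity for $W_2$ is at most
\[
\sqrt{2\osc(h)/\lambda}\;r\log(1/r)+O(r)\qquad\text{as }r\downarrow0,
\]
uniformly in the dimension (Theorem \ref{thm:main}).
\item There is a smallest solution, which is itself a value function. The solution is unique if $h$ is continuous under joint convergence in $W_2$ and in energy (Theorem \ref{thm:comparison}). No uniform continuity is required. Uniqueness also holds for the indicators of all but countably many superlevel sets of a function with this continuity (Corollary \ref{cor:threshold}), but not for every Borel reward (Remark \ref{rmk:nonunique}).
\item For the controlled heat flow, in any dimension, the constant $\sqrt{2\osc(h)/\lambda}$ cannot be lowered, even among $W_2$-continuous rewards (Theorem \ref{thm:sharp}).
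\end{itemize}
To our knowledge, no modulus of continuity independent of that of $h$ was known for \eqref{eq:HJ}.

Since $h$ is only measurable, two trajectories that stay close may collect unrelated rewards. We therefore make them meet. The pursuit principle of Proposition \ref{prop:pursuit} does this at a prescribed time and with a prescribed speed, and reduces the regularity estimate to an inequality for functions of one variable. Adding a drift to force two trajectories together is familiar from the proof of Harnack inequalities in \cite{ATW}. The existence proof uses the controlled EVI of \cite{CKTT}. In place of their passage to a $W_p$-limit, we select the points required by the definition of solution directly on short controlled trajectories. The comparison proof combines the extremal aiming method \cite{KS,CLSS} with energy penalization and Ekeland's principle.

\paragraph{Organization}
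Section \ref{sec:setting} contains the hypotheses and the statements. Section \ref{sec:prelim} collects estimates on controlled gradient flows and proves the pursuit principle. The modulus of continuity is obtained in Section \ref{sec:modulus}, and the sub- and supersolution properties in Sections \ref{sec:sub} and \ref{sec:super}. Section \ref{sec:comparison} treats uniqueness and Section \ref{sec:sharp} optimality. The one-variable inequality is proved in Appendix \ref{sec:appendix}.

\section{Setting, assumptions and main results}\label{sec:setting}

\textbf{Frequently used notation}. We write $\osc h=\sup h-\inf h$. The norm and inner product of $L^2(\mu;\R^d)$ are $\|\cdot\|_\mu$ and $\ip\cdot\cdot_\mu$, and the subscript is dropped along a curve. For absolutely continuous $\mu$, the optimal map from $\mu$ to $\nu$ minus the identity is $\ot\mu\nu$, so that $\|\ot\mu\nu\|_\mu=W_2(\mu,\nu)$. Topological notions refer to $W_2$ unless stated otherwise.

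\subsection{Setting and assumptions}

\begin{assumption}\label{ass:energy}
The functional $\cE:\cP_2(\R^d)\to(-\infty,+\infty]$ is proper, lower semicontinuous and, for some $\kappa\in\R$, $\kappa$-convex along generalized geodesics \cite[Definition 9.2.4]{AGS}. Every measure in $\cD(\cE)=\{\cE<+\infty\}$ is absolutely continuous.
\end{assumption}

The energies \eqref{eq:McCann} considered in \cite[Assumption 2.1]{CKTT} have $U$ superlinear and subject to McCann's condition, $V$ $\kappa_V$-convex and $W$ $\kappa_W$-convex. They satisfy Assumption \ref{ass:energy} with $\kappa=\kappa_V+\min\{\kappa_W,0\}$, see \cite[Section 9.3]{AGS}.

The state space is the complete separable metric space $\X=\overline{\cD(\cE)}$. For \eqref{eq:McCann} with finite $V$ it is all of $\cP_2(\R^d)$. We denote by $\cD(\cI)$ the set of points of $\cD(\cE)$ where the local slope of $\cE$ is finite. The energy has a quadratic lower bound \cite[Lemma 4.1]{CKT1}, so we can fix $\bar\rho\in\X$ and $c_1,c_2>0$ with
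\begin{equation}\label{eq:Ebar}
\oE:=\cE+c_1W_2^2(\cdot,\bar\rho)+c_2\ \geq\ W_2^2(\cdot,\bar\rho).
\end{equation}
For $\mu\in\cD(\cE)$, the subdifferential $\partial\cE(\mu)$ consists of the $\xi\in L^2(\mu;\R^d)$ such that
\begin{equation}\label{eq:subdiff}
\cE(\nu)-\cE(\mu)\geq\ip{\xi}{\ot\mu\nu}_\mu+\frac\kappa2W_2^2(\mu,\nu)\qquad\text{for all }\nu .
\end{equation}
It is empty outside $\cD(\cE)$. Replacing the last term by $o(W_2(\mu,\nu))$ gives the same set \cite[Section 10.1.1]{AGS}. We use the following results of \cite{AGS}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:vel} An absolutely continuous curve $\mu_\cdot$ has a tangent velocity field $v_\cdot$, which solves the continuity equation. For a.e.\ $t$, $\|v_t\|$ is the metric speed $|\dot\mu_t|$ and $W_2(\mu_{t+s},(\bm{id}+sv_t)_\#\mu_t)=o(s)$ (Theorem 8.3.1, Proposition 8.4.6).
\item\label{F:map} The field $\ot\mu\nu$ lies in the $L^2(\mu)$-closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$. If the marginals of optimal plans converge in $W_2$, the plans are narrowly precompact and their limit points are optimal (Propositions 8.5.2 and 7.1.3).
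\item\label{F:chain} Let $\mu_\cdot\in AC^2([t_0,t_1])$ and $\xi_t\in\partial\cE(\mu_t)$ for a.e.\ $t$, with $\int\|\xi_t\|^2\dd t<\infty$. Then $\cE(\mu_t)$ is finite and absolutely continuous on $[t_0,t_1]$, with derivative $\ip{\xi_t}{v_t}$ (Corollary 2.4.10, Section 10.1.2).
\item\label{F:flow} Every $\mu_0\in\X$ is the starting point of a gradient flow: a continuous curve, locally Lipschitz on $(0,\infty)$, with $-v_t\in\partial\cE(\mu_t)$ for a.e.\ $t$. It is $AC^2$ up to $t=0$ if $\mu_0\in\cD(\cE)$ (Theorem 11.2.1).
\end{enumerate}

\subsection{The candidate solution}

\begin{definition}\label{def:adm}
A pair $(\mu_\cdot,u_\cdot)$ belongs to $\adm_T$ if:
\begin{itemize}
\item $\mu_\cdot\in C([0,T];\X)$ is in $AC^2([\delta,T])$ for all $\delta>0$, and also for $\delta=0$ if $\mu_0\in\cD(\cE)$;
\item $u_\cdot$ is a Borel vector field with $\int_0^T\|u_t\|^2\dd t<\infty$;
\item $u_t-v_t\in\partial\cE(\mu_t)$ for a.e.\ $t$, where $v_\cdot$ is the tangent velocity of $\mu_\cdot$.
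\end{itemize}
It belongs to $\adm_\infty$ if this holds for all $T$ and $\int_0^\infty e^{-t/\lambda}\|u_t\|^2\dd t<\infty$.
\end{definition}

For a bounded Borel function $h:\X\to\R$ we set
\[
\cA_T(\mu_\cdot,u_\cdot)=\int_0^Te^{-t/\lambda}\Big(\lambda^{-1}h(\mu_t)-\frac12\|u_t\|^2\Big)\dd t,\qquad\cA=\cA_\infty,
\]
and define the value function
\[
\Phi(\mu)=\Phi_h(\mu)=\sup\{\cA(\mu_\cdot,u_\cdot):(\mu_\cdot,u_\cdot)\in\adm_\infty,\ \mu_0=\mu\}.
\]

\begin{remark}
For \eqref{eq:McCann}, the element of least norm in $\partial\cE(\mu)$ is $\partial^\circ\cE(\mu)=\nabla P(\mu)/\mu+\nabla V+\nabla W*\mu$ \cite[Theorem 10.4.13]{AGS}. In \cite{CKTT} the state equation is used in the form $u_t-v_t=\partial^\circ\cE(\mu_t)$. By \ref{F:chain}, every admissible pair satisfies
\[
\|u_t\|^2=\|v_t\|^2+2\ddt\cE(\mu_t)+\|u_t-v_t\|^2 .
\]
So their control is the cheapest one for a given curve, and the two formulations have the same value. We have adjusted two conventions. The factors $\frac12$ in \eqref{eq:McCann} and \eqref{eq:control} are placed so that $u=0$ gives the gradient flow of $\cE$. Also, $AC^2$ regularity up to $t=0$ is not imposed when $\cE(\mu_0)=+\infty$, since by \ref{F:chain} no curve would then be admissible.
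\end{remark}

\subsection{The upper and lower Hamiltonian}

The next two definitions are those of \cite{CKT2,CKTT}, in shorter notation.

\begin{definition}\label{def:H}
Let $a>0$, $\rho_0,\dots,\rho_k\in\cD(\cI)$, and let $\varphi\in C^\infty([0,\infty)^k)$ have positive partial derivatives. Put $\bm s(\mu)=(\frac12W_2^2(\mu,\rho_i))_{i=1}^k$, $b_0=a$, $b_i(\mu)=\partial_i\varphi(\bm s(\mu))$ for $i\ge1$, and
\begin{gather*}
f(\mu)=\frac a2W_2^2(\mu,\rho_0)+\varphi(\bm s(\mu)),\qquad
g_\cE(\mu)=\sum_{i=0}^kb_i(\mu)\Big[\cE(\rho_i)-\cE(\mu)-\frac\kappa2W_2^2(\mu,\rho_i)\Big],\\
p(\mu)=aW_2(\mu,\rho_0),\qquad q(\mu)=\sum_{i=1}^kb_i(\mu)W_2(\mu,\rho_i).
\end{gather*}
The operators $H_\dagger$ and $H_\ddagger$ consist, respectively, of all pairs
\[
(f^\dagger,g^\dagger)=\Big(f,\ g_\cE+\frac12(p+q)^2\Big),\qquad
(f^\ddagger,g^\ddagger)=\Big(-f,\ -g_\cE+\frac12p^2-pq-\frac12q^2\Big).
\]
\end{definition}

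The function $f$ has bounded sublevel sets. By \eqref{eq:Ebar}, $g^\dagger$ and $-g^\ddagger$ are bounded above on bounded sets. They equal $-\infty$ outside $\cD(\cE)$.

\begin{definition}\label{def:visc}
A bounded upper semicontinuous $\Psi:\X\to\R$ is a \emph{(viscosity) subsolution} of \eqref{eq:HJ} if for each $(f^\dagger,g^\dagger)\in H_\dagger$ there are $\pi_n\in\X$ with
\[
(\Psi-f^\dagger)(\pi_n)\to\sup(\Psi-f^\dagger),\qquad\limsup_n\,(\Psi-\lambda g^\dagger-h)(\pi_n)\leq0 .
\]
A bounded lower semicontinuous $\Psi$ is a \emph{supersolution} if for each $(f^\ddagger,g^\ddagger)\in H_\ddagger$ there are $\pi_n\in\X$ with
\[
(\Psi-f^\ddagger)(\pi_n)\to\inf(\Psi-f^\ddagger),\qquad\liminf_n\,(\Psi-\lambda g^\ddagger-h)(\pi_n)\geq0 .
\]
A \emph{solution} is both a subsolution and a supersolution.
\end{definition}

This definition makes sense for discontinuous $h$, and we use it without taking envelopes of $h$.

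\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:energy} hold, and let $h:\X\to\R$ be bounded and Borel.
\begin{enumerate}[(a)]
\item Put $\beta=\sqrt{2\osc(h)/\lambda}$. There is a constant $C$, depending only on $\lambda\kappa$, such that for all $\mu,\nu\in\X$ with $r=W_2(\mu,\nu)>0$,
\begin{equation}\label{eq:modulus}
|\Phi_h(\mu)-\Phi_h(\nu)|\leq\beta r\Big(\log^+\frac{\lambda\beta}{r}+C\Big).
\end{equation}
\item $\Phi_h$ is a viscosity solution of \eqref{eq:HJ}.
\end{enumerate}
\end{theorem}

The \emph{energy topology} on $\cD(\cE)$ is that of the distance $W_2(\mu,\nu)+|\cE(\mu)-\cE(\nu)|$. A function is \emph{$\cE$-continuous} if its restriction to $\cD(\cE)$ is continuous for this topology. We let $h_\flat$ be the lower semicontinuous envelope of $h$ on $\cD(\cE)$ for this topology, and put $h_\flat=h$ elsewhere. It is a Borel function, because $\mu\mapsto(\mu,\cE(\mu))$ is a Borel map.

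\begin{theorem}\label{thm:comparison}
Let Assumption \ref{ass:energy} hold, and let $h:\X\to\R$ be bounded and Borel.
\begin{enumerate}[(a)]
\item $\Phi_{h_\flat}$ is a solution of \eqref{eq:HJ} with right-hand side $h$, and every supersolution $\Psi$ satisfies $\Psi\geq\Phi_{h_\flat}$.
\item If $h$ is $\cE$-continuous, every subsolution $\Psi$ satisfies $\Psi\leq\Phi_h$. Hence $\Phi_h$ is then the unique solution. This applies in particular to every $h\in C_b(\X)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let Assumption \ref{ass:energy} hold and let $F:\cD(\cE)\to\R$ be $\cE$-continuous. For all but countably many $c\in\R$, equation \eqref{eq:HJ} with $h=\mathbf 1_{\{F>c\}}$ has exactly one solution.
\end{corollary}

\begin{theorem}\label{thm:sharp}
Let $\cE(\mu)=\int\mu\log\mu\,\dd x$ on $\cP_2(\R^d)$, $d\geq1$. Let $M>0$ and $0<\alpha<\sqrt{2M/\lambda}$. There are an $\cE$-continuous Borel reward $h$ with $\osc h\leq M$, a constant $C$ and, for all small $r>0$, Gaussian measures $\mu^r,\nu^r$ such that
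\[
W_2(\mu^r,\nu^r)=r,\qquad\Phi_h(\nu^r)-\Phi_h(\mu^r)\geq\alpha r\log(1/r)-Cr .
\]
For each such $r$, the same inequality holds for some $h_r\in C_b(\cP_2(\R^d))$ with $\osc h_r\leq M$.
\end{theorem}

\begin{remark}
For the energies \eqref{eq:McCann} of \cite{CKTT} with $U$ strictly convex, continuity in total variation implies $\cE$-continuity. Indeed, let $\mu_n\to\mu$ in the energy topology. The three terms of $\cE$ are lower semicontinuous, so each of them converges. Lower semicontinuity along $(\mu_n+\mu)/2$ then shows that the nonnegative function $\frac12U(\mu_n)+\frac12U(\mu)-U(\frac{\mu_n+\mu}2)$ tends to $0$ in $L^1$. By strict convexity every subsequence of the densities has a further subsequence converging a.e.\ to $\mu$, and Scheff\'e's lemma applies.
\end{remark}

\begin{remark}\label{rmk:nonunique}
Uniqueness needs some condition on $h$. Let $\cE$ be the Boltzmann entropy and let $h$ be the indicator of the nondegenerate Gaussian measures. Mixing a Gaussian with a small amount of the uniform measure on a cube shows that $h_\flat=0$, so $0$ is a solution. The solution $\Phi_h$ equals $1$ at Gaussian measures, since the heat flow preserves them.
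\end{remark}

\section{Preliminary results}\label{sec:prelim}

Replace $(\mu_t,u_t)$ by $(\mu_{\lambda t},\lambda u_{\lambda t})$, multiply $\cE,\kappa,h,\Phi,\Psi$ by $\lambda$, and replace test pairs $(f,g)$ by $(\lambda f,\lambda^2g)$. This reduces every statement to the case of discount $1$, in which we work from now on.

\subsection{The dynamic programming principle}

By \ref{F:chain}, admissible curves have finite energy at all positive times. Admissible pairs can therefore be restricted, shifted and concatenated. As in \cite[Proposition 3.1]{CKTT}, whose proof does not use continuity of $h$, splitting the integral at time $T$ gives
\begin{equation}\label{eq:DPP}\tag{DPP}
\Phi(\mu)=\sup\{\cA_T(\mu_\cdot,u_\cdot)+e^{-T}\Phi(\mu_T):(\mu_\cdot,u_\cdot)\in\adm_T,\ \mu_0=\mu\}.
\end{equation}
The gradient flow is a competitor, so $\inf h\leq\Phi\leq\sup h$. If $(\mu_\cdot,u_\cdot)\in\adm_\tau$ with $\tau\leq1$ and $\|u_t\|\leq K$, then \eqref{eq:DPP} yields
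\begin{equation}\label{eq:DPPshort}
\Phi(\mu_t)-\Phi(\mu_0)\leq\int_0^t\Big(\Phi(\mu_0)-h(\mu_s)+\frac12\|u_s\|^2\Big)\dd s+C\tau^2,\qquad t\leq\tau,
\end{equation}
where $C$ depends only on $K$ and $\|h\|_\infty$.

\subsection{The controlled EVI and its consequences}

Inequality \eqref{eq:EVI} below is the controlled EVI of \cite{CKTT}.

\begin{lemma}\label{lem:EVI}
Let $(\mu_\cdot,u_\cdot),(\nu_\cdot,w_\cdot)\in\adm_T$ and $\rho\in\cD(\cE)$. For a.e.\ $t$,
\begin{gather}
\ddt\frac12W_2^2(\mu_t,\rho)\leq\cE(\rho)-\cE(\mu_t)-\frac\kappa2W_2^2(\mu_t,\rho)-\ip{u_t}{\ot{\mu_t}\rho},\label{eq:EVI}\\
\ddt\cE(\mu_t)\leq\frac12\|u_t\|^2,\qquad
\ddt\oE(\mu_t)\leq\frac12\|u_t\|^2-\frac14|\dot\mu_t|^2+4c_1^2\,\oE(\mu_t).\label{eq:energy}
\end{gather}
For a.e.\ $t$ such that $\mu_t\neq\nu_t$,
\begin{equation}\label{eq:two}
\ddt\big(e^{\kappa t}W_2(\mu_t,\nu_t)\big)\leq e^{\kappa t}\Big(\|w_t\|-\frac{\ip{u_t}{\ot{\mu_t}{\nu_t}}}{W_2(\mu_t,\nu_t)}\Big).
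\end{equation}
\end{lemma}

\begin{proof}
Let $v_\cdot,v'_\cdot$ be the two velocities. Pushing the optimal plan forward by $(\bm{id}+sv_t,\bm{id}+sv_t')$ and using \ref{F:vel}, we get
\[
\ddt\frac12W_2^2(\mu_t,\nu_t)\leq-\ip{v_t}{\ot{\mu_t}{\nu_t}}_{\mu_t}-\ip{v_t'}{\ot{\nu_t}{\mu_t}}_{\nu_t}.
\]
Apply \eqref{eq:subdiff} to $u_t-v_t$ and to $w_t-v_t'$. The energies cancel, and Cauchy--Schwarz gives \eqref{eq:two}. The same computation with the constant curve $\rho$ in place of $\nu_\cdot$ gives \eqref{eq:EVI}. By \ref{F:chain},
\[
\ddt\cE(\mu_t)=\ip{u_t-v_t}{v_t}\leq\frac12\|u_t\|^2-\frac12|\dot\mu_t|^2 .
\]
Adding $\ddt c_1W_2^2(\mu_t,\bar\rho)\leq\frac14|\dot\mu_t|^2+4c_1^2W_2^2(\mu_t,\bar\rho)$ and using \eqref{eq:Ebar} gives \eqref{eq:energy}.
\end{proof}

\begin{remark}\label{rmk:bounds}
Consider admissible pairs for which $T$, $W_2(\mu_0,\bar\rho)$ and $\int_0^T\|u_t\|^2\dd t$ are bounded. Comparing with one fixed gradient flow in \eqref{eq:two} shows that these curves stay in a bounded set. If $\oE(\mu_0)$ is bounded too, then \eqref{eq:energy} and Gronwall's lemma bound $\int_0^T|\dot\mu_t|^2\dd t$.
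\end{remark}

In the notation of Definition \ref{def:H}, let $B_f(\mu)=\sum_{i=0}^kb_i(\mu)\ot\mu{\rho_i}$. Then
\[
p^2-2pq\leq\|B_f\|^2\leq(p+q)^2,
\]
and \eqref{eq:EVI} gives $\ddt f(\mu_t)\leq g_\cE(\mu_t)-\ip{u_t}{B_f(\mu_t)}$. Consequently
\begin{align}
\ddt f^\dagger(\mu_t)&\leq g^\dagger(\mu_t)+\frac12\|u_t\|^2,\label{eq:fdag}\\
\ddt f^\ddagger(\mu_t)&\geq g^\ddagger(\mu_t)+\frac12\|u_t\|^2-\frac12\|u_t-B_f(\mu_t)\|^2.\label{eq:fddag}
\end{align}

\subsection{Approximate feedback controls}

We need controls that point along optimal maps. It is enough to realize them up to a small error.

\begin{lemma}\label{lem:feedback}
Let $b_i\in C([0,T)\times\X)$ and $\nu^i_\cdot\in C([0,T);\X)$ for $i=0,\dots,k$. Put
\[
B(t,\mu)=\sum_{i=0}^kb_i(t,\mu)\,\ot\mu{\nu^i_t},
\]
and assume that $\|B(t,\mu)\|_\mu$ is bounded on $[0,T)\times\cD(\cE)$. For all $\mu_0\in\cD(\cE)$ and $\eps>0$ there is $(\mu_\cdot,u_\cdot)\in\adm_T$ starting at $\mu_0$ with $\|u_t-B(t,\mu_t)\|\leq\eps$ for a.e.\ $t$.
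\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(\R^d)$, and let $\gamma$ be the unique optimal plan between $\mu\in\cD(\cE)$ and $\nu\in\X$. By \ref{F:map}, the quantity
\[
\|\ot\mu\nu-\nabla\psi\|_\mu^2=W_2^2(\mu,\nu)-2\int\nabla\psi(x)\cdot(y-x)\,\dd\gamma+\int|\nabla\psi|^2\dd\mu
\]
is continuous on $\cD(\cE)\times\X$. Given $(t_0,\mu)\in[0,T)\times\cD(\cE)$, use \ref{F:map} to choose $\psi_i\in C_c^\infty(\R^d)$ with
\[
\sum_i|b_i(t_0,\mu)|\,\|\ot\mu{\nu^i_{t_0}}-\nabla\psi_i\|_\mu<\eps,
\]
and put $\psi=\sum_ib_i(t_0,\mu)\psi_i$. By continuity, $\|B(t,\mu')-\nabla\psi\|_{\mu'}<\eps$ for all $(t,\mu')\in[0,T)\times\cD(\cE)$ close to $(t_0,\mu)$.

The functional $\cE(\mu')-\int\psi\,\dd\mu'$ satisfies Assumption \ref{ass:energy} with another $\kappa$, and its subdifferential is $\partial\cE-\nabla\psi$. By \ref{F:flow}, its gradient flow from $\mu$ is admissible with control $\nabla\psi$. Started at time $t_0$, it satisfies the required inequality for a short time.

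Now order by extension the admissible pairs on intervals $[0,t]$, $t\leq T$, that start at $\mu_0$ and satisfy the inequality. Their controls are uniformly bounded. By Remark \ref{rmk:bounds}, the union of a chain has square integrable speed, so it extends to the closure of its interval of definition as a pair of the same kind. Zorn's lemma gives a maximal pair. By the previous paragraph it is defined on $[0,T]$.
\end{proof}

\subsection{A pursuit principle}

\begin{proposition}\label{prop:pursuit}
Let $(\nu_\cdot,w_\cdot)\in\adm_T$, $\mu_0\in\X$, and let $\sigma:[0,T]\to[0,\infty)$ be continuous. Assume that
\[
R(t):=\int_t^Te^{\kappa s}(\sigma_s-\|w_s\|)\,\dd s
\]
is nonnegative on $[0,T]$ and that $R(0)\geq W_2(\mu_0,\nu_0)$. Then for every $\eps>0$ there is $(\mu_\cdot,u_\cdot)\in\adm_T$ starting at $\mu_0$ such that
\[
\mu_T=\nu_T,\qquad\|u_t\|\leq\sigma_t+3\eps\quad\text{for a.e. }t .
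\]
\end{proposition}

\begin{proof}
Let $R_\eps(t)=R(t)+\eps\int_t^Te^{\kappa s}\dd s$, which is positive on $[0,T)$. Write $D(t)=e^{\kappa t}W_2(\mu_t,\nu_t)$ for the curve to be constructed. Since $D(0)<R_\eps(0)$, we can follow the gradient flow up to a time $\delta\in(0,T)$ with $D(\delta)<R_\eps(\delta)$. Then $\mu_\delta\in\cD(\cE)$. On $[\delta,T]$ we apply Lemma \ref{lem:feedback} to
\[
B(t,\mu)=\frac{(\sigma_t+2\eps)\,\ot\mu{\nu_t}}{\max\{W_2(\mu,\nu_t),\,e^{-\kappa t}R_\eps(t)\}} .
\]
The resulting control satisfies $\|u_t\|\leq\sigma_t+3\eps$. At a.e.\ time in $(\delta,T)$ at which $D>R_\eps$, inequality \eqref{eq:two} gives
\[
D'(t)\leq e^{\kappa t}(\|w_t\|-\sigma_t-\eps)=R_\eps'(t).
\]
Hence $D\leq R_\eps$ on $[\delta,T]$. Since $R_\eps(T)=0$, we obtain $\mu_T=\nu_T$.
\end{proof}

\section{The modulus of continuity}\label{sec:modulus}

A fast pursuer pays more for its control, while a slow one may lose reward for a longer time. Each speed gives an upper bound for $\Phi(\nu)-\Phi(\mu)$, and Lemma \ref{lem:1d} shows that these bounds together imply \eqref{eq:modulus}.

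\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Here $\osc h=\beta^2/2$, and we may assume $\beta>0$. Put
\[
s(t)=\int_0^te^{(2\kappa+1)t'}\dd t',\qquad S=s(1).
\]
There is $K\geq0$, depending only on $\kappa$, such that $t\leq s(t)+Ks(t)^2$ on $[0,1]$. If $r\geq\beta S$, then $|\Phi(\nu)-\Phi(\mu)|\leq\beta^2/2\leq\beta r/(2S)$. So we assume $r<\beta S$.

Let $(\nu_\cdot,w_\cdot)\in\adm_\infty$ start at $\nu$. In computing $\Phi(\nu)$ we may restrict to pairs with $\cA(\nu_\cdot,w_\cdot)\geq\inf h$, and these satisfy $\int_0^\infty e^{-t}\|w_t\|^2\dd t\leq\beta^2$. Put $\Delta=\cA(\nu_\cdot,w_\cdot)-\Phi(\mu)$. Define $z$ on $(0,S)$ by $z(s(t))=e^{-(\kappa+1)t}\|w_t\|$, so that
\[
z\,\dd s=e^{\kappa t}\|w_t\|\,\dd t,\qquad z^2\,\dd s=e^{-t}\|w_t\|^2\,\dd t .
\]
Let $m(s)=s^{-1}(r+\int_0^sz)$.

Suppose that $\bar s=s(T)\in(0,S]$ satisfies $m(\bar s)=\min_{(0,\bar s]}m$. Choose $\sigma_t=m(\bar s)e^{(\kappa+1)t}$ in Proposition \ref{prop:pursuit}. Then
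\[
R(t)=\int_{s(t)}^{\bar s}\big(m(\bar s)-z\big)\dd s=r+\int_0^{s(t)}z\,\dd s-s(t)\,m(\bar s).
\]
Thus $R(0)=r$, and $R(t)=s(t)\big(m(s(t))-m(\bar s)\big)\geq0$ for $t>0$. So the proposition applies. As a competitor for $\Phi(\mu)$, take the pursuer on $[0,T]$ followed by $(\nu_\cdot,w_\cdot)$. The loss of reward is at most $T\osc h$, and $\int_0^Te^{-t}\sigma_t^2\dd t=\bar s\,m(\bar s)^2$. Letting $\eps\downarrow0$ we find
\[
\Delta\leq\frac12\bar s\,m(\bar s)^2-\frac12\int_0^{\bar s}z^2\,\dd s+\frac{\beta^2}2(\bar s+K\bar s^2).
\]
This is the hypothesis of Lemma \ref{lem:1d}. By Cauchy--Schwarz, $m(S)\leq\beta+\beta S^{-1/2}$. The lemma therefore gives
\[
\Delta\leq\beta r\Big(\log\frac\beta r+\log S+1+S^{-1/2}+KS\Big).
\]
Take the supremum over $(\nu_\cdot,w_\cdot)$, and then exchange $\mu$ and $\nu$.
\end{proof}

\section{The subsolution property}\label{sec:sub}

We follow an almost optimal curve from an almost maximizer of $\Phi-f^\dagger$ for a short time. The subsolution inequality then holds on average, up to a small error, and hence at some point of the curve.

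\begin{proposition}\label{prop:sub}
For bounded Borel $h$, the function $\Phi_h$ is a subsolution of \eqref{eq:HJ}.
\end{proposition}

\begin{proof}
We know that $\Phi$ is bounded and continuous. Fix $(f^\dagger,g^\dagger)\in H_\dagger$, let $\Sigma=\sup(\Phi-f^\dagger)$, and let $\tau\in(0,1)$. Since $\cD(\cE)$ is dense, there is $(\mu_\cdot,u_\cdot)\in\adm_\infty$ with $\mu_0\in\cD(\cE)$ and
\begin{equation}\label{eq:almost}
\cA(\mu_\cdot,u_\cdot)-f^\dagger(\mu_0)\geq\Sigma-\tau^2 .
\end{equation}
Let $J_t=\cA(\mu_{t+\cdot},u_{t+\cdot})$. Then $\Phi(\mu_0)\leq J_0+\tau^2$ and $J_0=\cA_t+e^{-t}J_t$. By \eqref{eq:DPP},
\begin{equation}\label{eq:J}
J_t\leq\Phi(\mu_t)\leq J_t+e\tau^2,\qquad t\leq1 .
\end{equation}
Since $\dot J_t=J_t-h(\mu_t)+\frac12\|u_t\|^2$, inequality \eqref{eq:fdag} gives
\begin{equation}\label{eq:Jf}
\ddt\big(J_t-f^\dagger(\mu_t)\big)\geq J_t-h(\mu_t)-g^\dagger(\mu_t).
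\end{equation}
By \eqref{eq:almost} and \eqref{eq:J}, the integral of the left-hand side over $[0,\tau]$ is at most $\tau^2$. So there is $s\in(0,\tau)$ with
\[
(\Phi-h-g^\dagger)(\mu_s)\leq\tau+e\tau^2 .
\]
Inequality \eqref{eq:almost} also bounds $f^\dagger(\mu_0)$ and $\int_0^1\|u_t\|^2\dd t$ independently of $\tau$. By Remark \ref{rmk:bounds}, the right-hand side of \eqref{eq:Jf} is at least $-C$ on $[0,1]$, with $C$ independent of $\tau$. Therefore
\[
(\Phi-f^\dagger)(\mu_s)\geq J_s-f^\dagger(\mu_s)\geq\Sigma-\tau^2-C\tau .
\]
The points $\mu_s$ obtained for $\tau=1/n$ form the required sequence.
\end{proof}

\section{The supersolution property}\label{sec:super}

Here we use a control for which the last term of \eqref{eq:fddag} is small. Together with Proposition \ref{prop:sub}, the next result proves Theorem \ref{thm:main}(b).

\begin{proposition}
For bounded Borel $h$, the function $\Phi_h$ is a supersolution of \eqref{eq:HJ}.
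\end{proposition}

\begin{proof}
Fix $(f^\ddagger,g^\ddagger)\in H_\ddagger$ and put $N=\Phi-f^\ddagger-\inf(\Phi-f^\ddagger)\geq0$. The set $\{N\leq1\}$ is bounded. By Remark \ref{rmk:bounds}, there is a bounded set $Y$ containing all admissible curves that start in $\{N\leq1\}$ and have $T\leq1$ and $\int_0^T\|u_t\|^2\dd t\leq1$. Let $K>\sup_Y(p+q)$ and $0<\tau<(K+1)^{-2}$.

By continuity of $\Phi$, choose $\mu_0\in\cD(\cE)$ with $N(\mu_0)\leq\tau^2$. Apply Lemma \ref{lem:feedback} on $[0,\tau]$, with error $\tau$, to the field $KB_f/\max\{K,p+q\}$. The control has norm at most $K+1$, so the curve stays in $Y$. Hence $\|u_t-B_f(\mu_t)\|\leq\tau$. Subtracting the integral of \eqref{eq:fddag} from \eqref{eq:DPPshort}, we get
\begin{equation}\label{eq:N}
0\leq N(\mu_t)\leq\int_0^t\big(\Phi(\mu_0)-h(\mu_s)-g^\ddagger(\mu_s)\big)\dd s+C\tau^2,\qquad t\leq\tau,
\end{equation}
where $C$ denotes constants independent of $\tau$.

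As $g^\ddagger$ is bounded below on $Y$, \eqref{eq:N} gives $N(\mu_t)\leq C\tau$ and \eqref{eq:fddag} gives $f^\ddagger(\mu_t)\geq f^\ddagger(\mu_0)-C\tau$. It follows that
\[
\Phi(\mu_t)-\Phi(\mu_0)=N(\mu_t)-N(\mu_0)+f^\ddagger(\mu_t)-f^\ddagger(\mu_0)\geq-C\tau .
\]
Taking $t=\tau$ in \eqref{eq:N}, we thus find $s\in(0,\tau)$ with
\[
(\Phi-h-g^\ddagger)(\mu_s)\geq-C\tau,\qquad N(\mu_s)\leq C\tau .
\]
Let $\tau$ run through a sequence tending to $0$.
\end{proof}

\section{The comparison principle}\label{sec:comparison}

We compare sub- and supersolutions directly with the value function. For bounded $\Psi$ and $a>0$ put
\[
\Psi^a(\nu)=\sup_{\pi\in\X}\Big\{\Psi(\pi)-\frac a2W_2^2(\pi,\nu)\Big\},\qquad
\Psi_a(\nu)=\inf_{\pi\in\X}\Big\{\Psi(\pi)+\frac a2W_2^2(\pi,\nu)\Big\}.
\]
These functions are bounded by $\|\Psi\|_\infty$ and Lipschitz on bounded sets.

\begin{lemma}\label{lem:prox}
Let $\nu\in\cD(\cE)$, $a>0$ and $\eta\in(0,1]$. If $\Psi$ is a subsolution, there is $\pi\in\cD(\cE)$ such that, with $r=W_2(\pi,\nu)$,
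\begin{equation}\label{eq:proxsub}
\begin{gathered}
\Psi(\pi)-\frac a2r^2\geq\Psi^a(\nu)-\eta,\\
\Psi(\pi)-h(\pi)\leq a[\cE(\nu)-\cE(\pi)]+\frac{a(a-\kappa)}2r^2+\eta .
\end{gathered}
\end{equation}
If $\Psi$ is a supersolution, there is $\pi\in\cD(\cE)$ such that
\begin{equation}\label{eq:proxsuper}
\begin{gathered}
\Psi(\pi)+\frac a2r^2\leq\Psi_a(\nu)+\eta,\\
\Psi(\pi)-h(\pi)\geq a[\cE(\pi)-\cE(\nu)]+\frac{a(a+\kappa)}2r^2-\eta .
\end{gathered}
\end{equation}
In both cases $ar^2\leq2\osc\Psi+2$.
\end{lemma}

\begin{proof}
The gradient flow from $\nu$ contains points $\rho\in\cD(\cI)$ arbitrarily close to $\nu$, and they satisfy $\cE(\rho)\leq\cE(\nu)$. In Definition \ref{def:H} take $k=1$, $\rho_0=\rho_1=\rho$, $\varphi(s)=\delta s$, and $a-\delta$ in place of $a$. Then $f=\frac a2W_2^2(\cdot,\rho)$ and
\begin{align*}
g^\dagger&=a[\cE(\rho)-\cE]+\tfrac12a(a-\kappa)W_2^2(\cdot,\rho),\\
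g^\ddagger&=a[\cE-\cE(\rho)]+\tfrac12\big(a(a+\kappa)+O(\delta)\big)W_2^2(\cdot,\rho).
\end{align*}
The sequences of Definition \ref{def:visc} eventually lie in $\cD(\cE)$ and satisfy $aW_2^2(\pi_n,\rho)\leq2\osc\Psi+2$. So it suffices to take $\delta$ and $W_2(\rho,\nu)$ small, and then $\pi=\pi_n$ with $n$ large. The bound on $ar^2$ follows from $\Psi_a\leq\Psi\leq\Psi^a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparison}(a)]
By Theorem \ref{thm:main}, $\Phi_{h_\flat}$ solves the equation with right-hand side $h_\flat$. Since $h_\flat\leq h$, it is a subsolution for $h$. Let $\pi_n\in\cD(\cE)$ be a sequence as in the supersolution property for $h_\flat$. The functions $\Phi_{h_\flat},f^\ddagger,g^\ddagger$ are $\cE$-continuous. So there are points $\pi_n'$ at which their values differ by at most $1/n$ from those at $\pi_n$, and with $h(\pi_n')\leq h_\flat(\pi_n)+1/n$. Thus $\Phi_{h_\flat}$ is a supersolution for $h$ too.

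Now let $\Psi$ be any supersolution and let $(\mu_\cdot,u_\cdot)\in\adm_\infty$. For integers $a>2|\kappa|$ and a.e.\ $t$, put
\[
q_a(t)=\Psi_a(\mu_t)-\ddt\Psi_a(\mu_t)+\frac{a}{2(a+2\kappa)}\|u_t\|^2 .
\]
Let $t>0$ be a Lebesgue point of $\|u_\cdot\|$ at which this derivative exists. For small $\tau>0$, take $\pi$ from \eqref{eq:proxsuper} with $\nu=\mu_t$ and $\eta=\tau^2$. Note that $r$ is bounded as $\tau\downarrow0$ and that $\cE(\mu_\cdot)$ is continuous at $t$. By \eqref{eq:EVI} and \eqref{eq:proxsuper},
\begin{align*}
\frac{\Psi_a(\mu_{t+\tau})-\Psi_a(\mu_t)}\tau
&\leq\tau+\frac a{2\tau}\big(W_2^2(\mu_{t+\tau},\pi)-r^2\big)\\
&\leq a[\cE(\pi)-\cE(\mu_t)]-\frac{a\kappa}2r^2+ar\|u_t\|+o(1)\\
&\leq\Psi_a(\mu_t)-h(\pi)-\frac{a(a+2\kappa)}2r^2+ar\|u_t\|+o(1).
\end{align*}
Young's inequality gives $q_a(t)\geq h(\pi)-o(1)$. By Lemma \ref{lem:prox}, $W_2^2(\pi,\mu_t)\leq C/a$ and $\cE(\pi)\leq\cE(\mu_t)+C/a$, with $C$ depending only on $\|\Psi\|_\infty$ and $\|h\|_\infty$. Since $\cE$ is lower semicontinuous, such points converge to $\mu_t$ in the energy topology as $a\to\infty$. Hence $q_a\geq\inf h$ and $\liminf_aq_a(t)\geq h_\flat(\mu_t)$ for a.e.\ $t$. Integrating the definition of $q_a$ gives
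\[
\Psi(\mu_0)\geq\Psi_a(\mu_0)=\int_0^\infty e^{-t}\Big(q_a(t)-\frac a{2(a+2\kappa)}\|u_t\|^2\Big)\dd t .
\]
Apply Fatou's lemma as $a\to\infty$, and take the supremum over admissible pairs.
\end{proof}

For subsolutions, the lack of compactness and of uniform continuity of $h$ forces us to localize. We first fix a point by Ekeland's principle, and only afterwards let $a\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:comparison}(b)]
\underline{Preliminary facts.} Let $\Psi$ be a subsolution and fix $\eps\in(0,1)$. The function $G=\Psi-(1-\eps)\Phi-\eps\oE$ is upper semicontinuous and bounded above on the complete space $\X$. Ekeland's principle \cite{Ek} gives $\bar\mu\in\cD(\cE)$ with
\[
G(\bar\mu)\geq\sup G-\eps,\qquad G\leq G(\bar\mu)+\eps W_2(\cdot,\bar\mu).
\]
Put
\[
Q=(1-\eps)\Phi+\eps\big(c_1W_2^2(\cdot,\bar\rho)+c_2+2W_2(\cdot,\bar\mu)\big),\qquad G_a=\Psi^a-Q-\eps\cE .
\]
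By Theorem \ref{thm:main}(a), $Q$ is uniformly continuous on bounded sets. We have
\begin{equation}\label{eq:strict}
\Psi-Q-\eps\cE\leq G(\bar\mu)-\eps W_2(\cdot,\bar\mu),
\end{equation}
with equality at $\bar\mu$. In particular $\sup G_a\geq G(\bar\mu)$. On $\{G_a\geq G(\bar\mu)-1\}$, the functions $\oE$ and $W_2(\cdot,\bar\rho)$ are bounded uniformly in $a$.

\medskip\noindent\underline{Step 1: localization.} Let $a_n\to\infty$, $\eta_n\to0$ and $\liminf_nG_{a_n}(\nu_n)\geq G(\bar\mu)$. Let $\pi_n,r_n$ satisfy \eqref{eq:proxsub} for $a_n,\nu_n,\eta_n$. We claim that
\begin{equation}\label{eq:loc}
a_nr_n^2\to0,\qquad\Psi(\pi_n)\to\Psi(\bar\mu),\qquad\nu_n,\pi_n\to\bar\mu\ \text{ in the energy topology.}
\end{equation}
Lemma \ref{lem:prox} gives $r_n\to0$ and
\begin{equation}\label{eq:Epi}
\cE(\pi_n)\leq\cE(\nu_n)+\frac{a_n}2r_n^2+o(1).
\end{equation}
Therefore
\begin{align*}
G(\bar\mu)-o(1)&\leq\Psi(\pi_n)-\frac{a_n}2r_n^2-Q(\nu_n)-\eps\cE(\nu_n)\\
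&\leq(\Psi-Q-\eps\cE)(\pi_n)-\frac{1-\eps}2a_nr_n^2+o(1).
\end{align*}
By \eqref{eq:strict}, $a_nr_n^2\to0$ and $\pi_n,\nu_n\to\bar\mu$ in $W_2$. The first inequality now says that
\[
\liminf_n\,[\Psi(\pi_n)-\eps\cE(\nu_n)]\geq\Psi(\bar\mu)-\eps\cE(\bar\mu).
\]
Since $\Psi$ and $-\cE$ are upper semicontinuous, $\Psi(\pi_n)\to\Psi(\bar\mu)$ and $\cE(\nu_n)\to\cE(\bar\mu)$. Then \eqref{eq:Epi} and lower semicontinuity give $\cE(\pi_n)\to\cE(\bar\mu)$. This proves \eqref{eq:loc}.

\medskip\noindent\underline{Step 2: aiming.} Fix $a\geq1$. Until $a$ is sent to infinity, $o(1)$ refers to $\tau\downarrow0$ and is uniform in $t\in[0,\tau]$. Choose $\nu$ with $G_a(\nu)\geq\sup G_a-\tau^2$, and take $\pi,r$ from \eqref{eq:proxsub} with $\eta=\tau^2$. Apply Lemma \ref{lem:feedback} on $[0,\tau]$, with error $\tau$ and starting point $\nu$, to
\[
B(\mu)=\frac{a(r+1)\,\ot\mu\pi}{\max\{r+1,W_2(\mu,\pi)\}} .
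\]
Call the resulting pair $(\nu_\cdot,u_\cdot)$. Both $\|u_t\|$ and $\oE(\nu)$ are bounded independently of $\tau$. By Remark \ref{rmk:bounds} and \eqref{eq:energy},
\[
W_2(\nu_t,\nu)=O(\sqrt\tau),\qquad\cE(\nu_t)\leq\cE(\nu)+O(\tau).
\]
In particular $\|u_t-a\ot{\nu_t}\pi\|\leq\tau$ for small $\tau$. Moreover $G_a(\nu_t)\leq G_a(\nu)+\tau^2$, and $\Psi^a-Q$ is uniformly continuous on bounded sets. Hence $\cE(\nu_t)\geq\cE(\nu)-o(1)$, and altogether
\begin{equation}\label{eq:stay}
\cE(\nu_t)=\cE(\nu)+o(1),\qquad G_a(\nu_t)=\sup G_a+o(1).
\end{equation}
From \eqref{eq:EVI}, \eqref{eq:stay} and \eqref{eq:proxsub} we obtain
\begin{align*}
-\ddt\frac a2W_2^2(\nu_t,\pi)&\geq a[\cE(\nu)-\cE(\pi)]+\frac{a(a+\kappa)}2r^2+\frac12\|u_t\|^2-o(1)\\
&\geq\Psi(\pi)-h(\pi)+\kappa ar^2+\frac12\|u_t\|^2-o(1).
\end{align*}
Using $\pi$ as a competitor in $\Psi^a(\nu_\tau)$, we deduce
\[
\Psi^a(\nu_\tau)-\Psi^a(\nu)\geq\int_0^\tau\Big(\Psi(\pi)-h(\pi)+\kappa ar^2+\frac12\|u_t\|^2\Big)\dd t-o(\tau).
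\]
The increment of $\Phi$ is bounded by \eqref{eq:DPPshort}. By \eqref{eq:energy} and $2|\dot\nu_t|-\frac14|\dot\nu_t|^2\leq4$,
\[
\ddt\big(\oE(\nu_t)+2W_2(\nu_t,\bar\mu)\big)\leq\frac12\|u_t\|^2+4+4c_1^2\,\oE(\nu_t).
\]
Insert these three estimates in $G_a(\nu_\tau)-G_a(\nu)\leq\tau^2$. The terms $\frac12\|u_t\|^2$ have weights $1$, $-(1-\eps)$ and $-\eps$, so they cancel. For some $t\in[0,\tau]$, the point $\nu'=\nu_t$ therefore satisfies
\[
\Psi(\pi)-(1-\eps)\Phi(\nu)\leq h(\pi)-(1-\eps)h(\nu')+|\kappa|ar^2+4\eps\big(1+c_1^2\,\oE(\nu')\big)+o(1).
\]
For each $a$, choose $\tau\leq1/a$ so that the errors here and in \eqref{eq:stay} are at most $1/a$. Now let $a\to\infty$. Step 1 applies to the pairs $(\nu,\pi)$. It also applies to the points $\nu'$, paired with any points given by Lemma \ref{lem:prox} for $\eta=1/a$. Since $h$ is $\cE$-continuous, we get
\begin{equation}\label{eq:final}
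\Psi(\bar\mu)-(1-\eps)\Phi(\bar\mu)\leq\eps h(\bar\mu)+4\eps\big(1+c_1^2\,\oE(\bar\mu)\big).
\end{equation}

\medskip\noindent\underline{Step 3: conclusion.} Let $m=\sup_{\cD(\cE)}(\Psi-\Phi)$ and let $\eps\downarrow0$. We have $\liminf G(\bar\mu)\geq m$ and $G(\bar\mu)\leq m+\eps\|h\|_\infty-\eps\oE(\bar\mu)$. So $\eps\oE(\bar\mu)\to0$. The left-hand side of \eqref{eq:final} is at least $G(\bar\mu)$, whence $m\leq0$.

By Lemma \ref{lem:prox}, for $\nu\in\cD(\cE)$ the supremum defining $\Psi^a(\nu)$ can be restricted to $\cD(\cE)$. Thus $\Psi^a\leq\Phi^a$ on $\cD(\cE)$, and by continuity on $\X$. Finally $\Psi\leq\Psi^a\leq\Phi^a\to\Phi$ as $a\to\infty$. Uniqueness follows from part (a), since $h_\flat=h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Let $h_c=\mathbf 1_{\{F>c\}}$, so that $(h_c)_\flat=h_c$. For $c'<c$, the $\cE$-continuous function $\tilde h=\min\{1,(F-c')^+/(c-c')\}$, extended by $0$, lies between $h_c$ and $h_{c'}$. A solution $\Psi$ for $h_c$ is a subsolution for $\tilde h$. By Theorem \ref{thm:comparison},
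\[
\Phi_{h_c}\leq\Psi\leq\Phi_{\tilde h}\leq\Phi_{h_{c'}} .
\]
For each $\mu$, the map $c\mapsto\Phi_{h_c}(\mu)$ is monotone. Outside a countable set of values of $c$, it is therefore continuous for all $\mu$ in a fixed countable dense set. By \eqref{eq:modulus} it is then continuous at those $c$ for all $\mu\in\X$. Let $c'\uparrow c$.
\end{proof}

\section{Optimality of the modulus}\label{sec:sharp}

Near a Dirac mass the variance of a controlled heat flow is expensive to alter, so it acts as a clock, while the mean can be steered freely. We build a reward for which it is optimal to move the mean with the logarithmic speed used in \cite{KKS2}. Optimality is certified by an explicit verification function.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
After the rescaling of Section \ref{sec:prelim}, the discount is $1$, the energy is $\lambda\int\mu\log\mu\,\dd x$, and $\alpha<\sqrt{2M}$.

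\medskip\noindent\underline{Step 1: reduction to two variables.} Put $D=\lambda d$, let $\bar x$ be the mean of $\mu$, and define
\[
c(\mu)=\frac1{2D}\int|x-\bar x|^2\dd\mu,\qquad y(\mu)=\bar x\cdot e_1 .
\]
Testing \eqref{eq:subdiff} with translations and dilations shows that $\int\xi\,\dd\mu=0$ and $\int\xi\cdot(x-\bar x)\,\dd\mu=-D$ for $\xi\in\partial\cE(\mu)$. Along an admissible pair we thus have
\[
\dot c=1+\ip{u_t}{(x-\bar x)/D},\qquad\dot y=\ip{u_t}{e_1}.
\]
The fields $(x-\bar x)/D$ and $e_1$ are orthogonal, with squared norms $2c/D$ and $1$. For $F\in C^1((0,\infty)\times\R)$ it follows that
\begin{equation}\label{eq:verif}
\ddt F(c,y)\leq\cH F+\frac12\|u_t\|^2,\qquad\cH F:=\partial_cF+\frac cD(\partial_cF)^2+\frac12(\partial_yF)^2,
\end{equation}
with equality if $u_t=\partial_cF\,(x-\bar x)/D+\partial_yF\,e_1$.

Let $\Gamma(c,y)$ be the Gaussian measure with mean $ye_1$ and covariance $2\lambda c\,\mathrm{Id}$. The field $-(x-\bar x)/(2c)$ belongs to $\partial\cE(\Gamma(c,y))$ \cite[Theorem 10.4.6]{AGS}. Hence a $C^1$ curve $\Gamma(c_t,y_t)$ with $c_t>0$ is admissible with control $(\dot c-1)(x-\bar x)/(2c)+\dot y\,e_1$. It gives equality in \eqref{eq:verif} if
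\begin{equation}\label{eq:char}
\dot c=1+\frac{2c}D\partial_cF,\qquad\dot y=\partial_yF .
\end{equation}

\medskip\noindent\underline{Step 2: the verification function.} Choose $b>\alpha$ and $\delta>0$ with $M_0:=\frac12b^2+2b\delta<M$. Put $\theta=\alpha/b$ and
\[
G(z)=\frac\theta2z^2-b\big(\sqrt{z^2+\delta^2}-\delta\big).
\]
Then $G(0)=G'(0)=0$. Direct computation gives
\[
G-zG'\leq-\frac\theta2z^2+b\delta,\qquad\frac12(G')^2\leq\frac{\theta^2}2z^2-\alpha(|z|-\delta)+\frac{b^2}2,
\]
and so
\begin{equation}\label{eq:profile}
\alpha|z|+G-zG'+\frac12(G')^2\leq M_0-\frac{\theta(1-\theta)}2z^2 .
\end{equation}
Let $T\in(0,1)$ be small. In this step, constants $C,K$ do not depend on $T$. Define the $C^1$ function
\[
\omega(c)=\alpha\big(\log(T/c)-1+c/T\big)\quad\text{for }c\leq T,\qquad\omega(c)=0\quad\text{for }c\geq T .
\]
It satisfies $\omega\geq0$, $|c\omega'|\leq\alpha$, $\int_0^\infty\omega^2\leq CT$, and $c\,\omega^j\leq CT$ for $j=2,3,4$. Take $T$ so small that $c\,\omega^2/D\leq\frac12$. Define $\gamma$ and $A$ by
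\[
\gamma'=\frac\omega{1-c\,\omega^2/D},\qquad A'=\omega\gamma'-\frac12\omega^2,\qquad\gamma(T)=A(T)=0 .
\]
Then $\omega\leq\gamma'\leq2\omega$, $|\gamma'-\omega|\leq CT$, and $-KT/2\leq A\leq0$ for some $K>0$. With $z=(y-\gamma(c))/c$, put
\[
F_0(c,y)=A(c)+c\,\omega(c)z+c\,G(z).
\]
Its derivatives are
\begin{equation}\label{eq:dF}
\partial_yF_0=\omega+G',\qquad\partial_cF_0=-\frac12\omega^2+c\omega'z+G-zG'-\gamma'G' .
\end{equation}
By \eqref{eq:profile},
\begin{align*}
\partial_cF_0+\frac12(\partial_yF_0)^2&=c\omega'z+G-zG'+\frac12(G')^2+(\omega-\gamma')G'\\
&\leq M_0-\frac{\theta(1-\theta)}2z^2+CT(1+|z|).
\end{align*}
Let $\Omega=\{c\leq2\sqrt T,\ F_0\leq2KT\}$. Young's inequality gives $F_0\geq\frac\theta4cz^2-C(c+T)$, so $cz^2\leq C\sqrt T$ on $\Omega$. There, by \eqref{eq:dF},
\[
c(\partial_cF_0)^2\leq Cc(1+\omega^4+z^4)\leq C\sqrt T(1+z^2).
\]
For small $T$ we conclude that
\begin{equation}\label{eq:F0}
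\partial_cF_0+\frac{2c}D(\partial_cF_0)^2+\frac12(\partial_yF_0)^2\leq M_0+C\sqrt T\qquad\text{on }\Omega .
\end{equation}

We now truncate. Let $\chi\in C^1(\R)$ satisfy $0\leq\chi'\leq1$, $\chi(s)=s$ for $|s|\leq KT$, and $\chi'(s)=0$ for $|s|\geq2KT$. Let $\zeta\in C^1((0,\infty);[0,1])$ equal $1$ on $(0,\sqrt T]$ and $0$ on $[2\sqrt T,\infty)$, with $|\zeta'|\leq2/\sqrt T$. Put
\[
F=\zeta(c)\,\chi(F_0).
\]
Then $|F|\leq2KT$. The factor $\zeta\chi'(F_0)$ lies in $[0,1]$ and vanishes outside $\Omega$. The term $\zeta'\chi(F_0)$ is at most $C\sqrt T$ in absolute value and vanishes for $c\geq2\sqrt T$. Thus \eqref{eq:F0} gives $\cH F\leq M_0+C\sqrt T$ everywhere. We fix $T$ so small that $F-\cH F\geq-M$.

\medskip\noindent\underline{Step 3: the reward.} Define $h=\min\{F-\cH F,0\}$, evaluated at $(c(\mu),y(\mu))$, when $c(\mu)>0$, and $h=-M$ at Dirac masses. This function takes values in $[-M,0]$. It is continuous on $\{c>0\}\supset\cD(\cE)$, hence $\cE$-continuous. By \eqref{eq:verif},
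\[
\ddt\big(e^{-t}F\big)\leq-e^{-t}\Big(h-\frac12\|u_t\|^2\Big),
\]
so $\Phi_h\leq F$ on $\{c>0\}$.

On the curve $y=\gamma(c)$ we have $F=A$ and $(\partial_cF,\partial_yF)=(-\frac12\omega^2,\omega)$. For $c\leq\sqrt T$ this holds because the truncations are inactive. For $c\geq T$ it holds because $F_0$ and its gradient vanish on the curve. Hence $F-\cH F=A-c\,\omega^4/(4D)\leq0$ on the curve, and $h=F-\cH F$ there.

Solve $\dot c=1-c\,\omega^2/D$ with $c_0=r$, and put $y_t=\gamma(c_t)$. Then $\dot y=\omega$, so \eqref{eq:char} holds. The corresponding control vanishes once $c_t\geq T$. All the inequalities above are equalities along this pair, and therefore
\[
\Phi_h(\nu^r)=F(r,\gamma(r)),\qquad\nu^r:=\Gamma(r,\gamma(r)).
\]
The translate $\mu^r=\Gamma(r,\gamma(r)-r)$ is at distance $r$ from $\nu^r$ and corresponds to $z=-1$. For small $r$ the truncations are inactive there too, so
\[
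\Phi_h(\nu^r)-\Phi_h(\mu^r)\geq r\omega(r)-rG(-1)=\alpha r\log(1/r)+O(r).
\]
Finally put $h_r=-M+\zeta_r(c)(h+M)$, where $\zeta_r$ is continuous with values in $[0,1]$, vanishes on $[0,r/2]$ and equals $1$ on $[r,\infty)$. Then $h_r\in C_b(\cP_2(\R^d))$ and $-M\leq h_r\leq h$. Moreover $h_r=h$ along the optimal curve from $\nu^r$. So the same lower bound holds for $h_r$.
\end{proof}

\appendix
\section{Appendix}\label{sec:appendix}

\begin{lemma}\label{lem:1d}
Let $S,\beta>0$, $0<r<\beta S$, $K\geq0$, $\Delta\in\R$ and $z\in L^2(0,S)$. Put
\[
m(s)=\frac1s\Big(r+\int_0^sz\Big),\qquad E(s)=\frac12s\,m(s)^2-\frac12\int_0^sz^2 .
\]
Assume that $\Delta\leq E(s)+\frac{\beta^2}2(s+Ks^2)$ for every $s\in(0,S]$ such that $m(s)=\min_{(0,s]}m$. Then
\[
\Delta\leq r\Big(\beta\log\frac{\beta S}r+m(S)+\beta KS\Big).
\]
\end{lemma}

\begin{proof}
Since $z=m+sm'$, we have $E'=-\frac12(sm')^2$ a.e. By Cauchy--Schwarz,
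\begin{equation}\label{eq:CS}
E(s)\leq\frac12s\,m(s)^2-\frac{(s\,m(s)-r)^2}{2s}=r\,m(s)-\frac{r^2}{2s}.
\end{equation}
As $m(s)\to+\infty$ for $s\downarrow0$, the minimum $p(s)=\min_{(0,s]}m$ is attained. The function $p$ is locally absolutely continuous, with $|p'|\leq|m'|$ a.e. Let $s^*$ be the largest point of $(0,s]$ at which $m$ equals $p(s)$. Then $p$ is constant on $[s^*,s]$, the hypothesis applies at $s^*$, and $s^*$ is nondecreasing in $s$.

Put $s_0=r/\beta$ and $s_1=s_0^*$. For $s\in[s_1,S]$ define
\[
\tilde E(s)=E(s_1)-\frac12\int_{s_1}^s\big(t\,p'(t)\big)^2\dd t\ \geq E(s),\qquad Z(s)=\tilde E(s)+\frac{\beta^2}2s-\Delta .
\]
For $s\geq s_0$ we have $\tilde E(s)=\tilde E(s^*)\geq E(s^*)$. The hypothesis therefore gives
\begin{equation}\label{eq:Zlower}
Z(s)\geq-\frac{\beta^2}2Ks^2,\qquad s\in[s_0,S].
\end{equation}
Next, $\tilde E(s_0)=E(s_1)$ and $s_1\leq s_0=r/\beta$, so \eqref{eq:CS} gives
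\begin{equation}\label{eq:Zupper}
Z(s_0)\leq r\,p(s_0)-\frac{r^2}{2s_0}+\frac{\beta^2}2s_0-\Delta=r\,p(s_0)-\Delta .
\end{equation}
Since $(\beta+sp')^2\geq0$, we have $Z'=\frac12\big(\beta^2-(sp')^2\big)\leq\beta^2+\beta sp'$. Together with \eqref{eq:Zlower}, this yields
\[
\Big(\frac Zs\Big)'\leq\frac{\beta^2}s+\beta p'+\frac{\beta^2}2K\qquad\text{a.e. on }[s_0,S].
\]
Integrate over $[s_0,S]$, and use \eqref{eq:Zlower} at $S$ and \eqref{eq:Zupper} at $s_0$:
\[
-\frac{\beta^2}2KS+\frac{\beta\Delta}r-\beta p(s_0)\leq\beta^2\log\frac S{s_0}+\beta\big(p(S)-p(s_0)\big)+\frac{\beta^2}2KS .
\]
The terms $\beta p(s_0)$ cancel, and $p(S)\leq m(S)$ gives the claim.
\end{proof}

\begin{thebibliography}{CKTT24}

\bibitem[AGS08]{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. Second edition, Birkh\"auser, 2008.

\bibitem[ATW06]{ATW} M.~Arnaudon, A.~Thalmaier and F.-Y.~Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130 (2006).

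\bibitem[BL26]{BL} C.~Bertucci and P.-L.~Lions. Non-linear Stegall's lemma and general Hamilton--Jacobi--Bellman equations on Wasserstein spaces. arXiv:2606.31297.

\bibitem[CC10]{CC} P.~Cannarsa and P.~Cardaliaguet. H\"older estimates in space-time for viscosity solutions of Hamilton--Jacobi equations. \emph{Comm. Pure Appl. Math.} 63 (2010).

\bibitem[CS12]{CS} P.~Cardaliaguet and L.~Silvestre. H\"older continuity to Hamilton--Jacobi equations with superquadratic growth in the gradient and unbounded right-hand side. \emph{Comm. Partial Differential Equations} 37 (2012).

\bibitem[CLSS97]{CLSS} F.~H.~Clarke, Yu.~S.~Ledyaev, E.~D.~Sontag and A.~I.~Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control} 42 (1997).

\bibitem[CKT21]{CKT1} G.~Conforti, R.~C.~Kraaij and D.~Tonon. Hamilton--Jacobi equations for controlled gradient flows: the comparison principle. arXiv:2111.13258.

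\bibitem[CKT23]{CKT2} G.~Conforti, R.~C.~Kraaij and D.~Tonon. Hamilton--Jacobi equations for controlled gradient flows: cylindrical test functions. arXiv:2302.06571.

\bibitem[CKTT24]{CKTT} G.~Conforti, R.~C.~Kraaij, L.~Tamanini and D.~Tonon. Hamilton--Jacobi equations for Wasserstein controlled gradient flows: existence of viscosity solutions. arXiv:2401.02240.

\bibitem[DS24]{DS} S.~Daudin and B.~Seeger. A comparison principle for semilinear Hamilton--Jacobi--Bellman equations in the Wasserstein space. \emph{Calc. Var. Partial Differential Equations} 63 (2024).

\bibitem[Eke74]{Ek} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.} 47 (1974).

\bibitem[FK09]{FK} J.~Feng and M.~Katsoulakis. A comparison principle for Hamilton--Jacobi equations related to controlled gradient flows in infinite dimensions. \emph{Arch. Ration. Mech. Anal.} 192 (2009).

\bibitem[KKS03]{KKS2} K.~Khanin, D.~Khmelev and A.~Sobolevski\u{\i}. A blow-up phenomenon in the Hamilton--Jacobi equation in an unbounded domain. arXiv:math/0312395.

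\bibitem[KKS05]{KKS1} K.~Khanin, D.~Khmelev and A.~Sobolevski\u{\i}. On the velocities of Lagrangian minimizers. \emph{Mosc. Math. J.} 5 (2005), 157--169.

\bibitem[KS88]{KS} N.~N.~Krasovski\u{\i} and A.~I.~Subbotin. \emph{Game-theoretical control problems}. Springer, 1988.

\bibitem[McC97]{McC} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).

\end{thebibliography}

\end{document}
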